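# The Price of Myopia in Multiproduct Price Experimentation

Claude

*Autonomous unpublished manuscript*

### Abstract

A firm learns its demand by setting prices and maximizes its guaranteed discounted profit. Malladi (2025) shows that with one product and known slope bounds, it should price myopically. We determine how far this extends to several products sold to a quasilinear consumer, when the firm starts from a record of past sales in which every product sold. With two products, one observation and any ratio $\kappa>1$ between the slope bounds, myopic pricing can fail to be sequentially optimal for a patient firm. Over all records and numbers of products, the worst ratio of the optimal guarantee to the myopic one is $\Theta(\kappa^{1/4})$. With two products it is $(\log\kappa)^{2+o(1)}$. If the firm knows the slope bounds but not that demand comes from a utility function, the ratio is below four.

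## 1 Introduction

Most firms sell more than one product, and most keep records of what they sold at which prices. Suppose such a firm cares only about the worst case. Should it ever try a price that might lower its profit?

With one product, the answer is no. Malladi (2025) studies a firm that knows bounds on the slope of its demand curve. The lower envelope of the curves that fit its data also fits the data, so one curve is the worst case for every price at once. A forward-looking firm therefore sets the price with the best guarantee for the current period, and its profit never falls.

We measure how much of this survives with several products. In the model, demand comes from a consumer with quasilinear utility. The firm knows bounds on how strongly demand responds to prices, and $\kappa$ is the ratio of these bounds. It also has a finite record of prices at which all products sold, together with the quantities. The *price of myopia* is the ratio of what a patient firm can guarantee per period to what any single price vector guarantees.

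The one-product result fails for every $\kappa>1$. A firm with two products and a single observation can be led, by its first myopic price, to a history where myopic pricing stops learning although experimentation guarantees more.

Our main result gives the exact order of the largest possible loss. Over all records and numbers of products, the price of myopia is $\Theta(\kappa^{1/4})$. In the worst examples, a myopic firm repeats old prices forever, while fourteen markdowns are certain to uncover a profit larger by that order. Such examples need $\Theta(\log\kappa)$ products. With a fixed number $n\ge2$ of products, the price of myopia is $(\log\kappa)^{n+o(1)}$.

The mechanism is revealed preference. By chaining observations, a firm can prove that its customer enjoys a large surplus, and hence that some price is profitable. With several products, it can prove this without knowing which price.

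Two interpretations follow. On the positive side, even a fully pessimistic firm may run promotions that risk lowering its profit. On the normative side, the case for doing so rests on trust in utility maximization. A firm that trusts only the slope bounds secures more than a quarter of the optimal guarantee by applying Malladi's linear rule product by product.

The large losses are proved for inherited records, which a myopic firm need not have generated itself. The constants in the lower bounds are not optimized, and these bounds are informative only for very large $\kappa$.

**Outline.** Section 2 sets up the problem. Section 3 bounds the price of myopia. Section 4 drops utility maximization. Section 5 discusses earlier work. Proofs are in Appendix A.

## 2 Model

A firm sells $n$ products at zero marginal cost. At prices $p\in\mathbb R^n_+$, demand and consumer surplus are
$$D(p)=\arg\max_{q\ge0}\{U(q)-p\cdot q\},\qquad V(p)=\max_{q\ge0}\{U(q)-p\cdot q\}.$$
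The utility function $U$ is persistent and unknown. We choose the unit of quantity so that the slope bounds are reciprocals.

**Assumption 1.** *Let $\kappa>1$ and $a=\kappa^{-1/2}$. The state space $\Omega$ consists of all differentiable $U:\mathbb R^n\to\mathbb R$ such that $U(q)+a|q|^2/2$ is concave and $U(q)+|q|^2/(2a)$ is convex.*

For smooth $U$, this says that wherever all products sell, the eigenvalues of the Jacobian of $D$ lie in $[-1/a,-a]$.

A *history* $h$ is a finite set of observations $(p_i,q_i)$ such that the set $\Omega_h$ of states with $D(p_i)=q_i$ for all $i$ is nonempty. A *record* is a nonempty history in which all quantities are strictly positive. The firm starts with a record. Each period it sets $p$, observes $D(p)$ and earns $p\cdot D(p)$.

The one-period guarantees at $h$ are
$$g_h(p)=\inf_{U\in\Omega_h}p\cdot D(p),\qquad G(h)=\max_{p\ge0}g_h(p).$$
The maximum exists because $g_h$ is upper semicontinuous and prices can be capped without affecting demand in any consistent state.

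A strategy maps histories to prices. It is *myopic* if it always picks a maximizer of $g_h$. Information cannot lower $G$, so a myopic firm earns at least $G(h)$ in every period after $h$.

With discount factor $\delta\in(0,1)$, the optimal guarantee is
$$W_\delta(h)=\sup_{\text{strategies}}\ \inf_{U\in\Omega_h}\ (1-\delta)\sum_{t\ge0}\delta^t\,p^t\cdot D(p^t),$$
where $p^t$ is the price set $t$ periods after $h$. A strategy is *sequentially optimal* if it attains $W_\delta$ at every history it can reach. The *price of myopia* is
$$\Lambda_n(\kappa)=\sup_{\text{records }h}\ \sup_{\delta}\ \frac{W_\delta(h)}{G(h)}.$$

Call a record a *trap* if every maximizer of $g_h$ is a recorded price. At a trap, every myopic strategy learns nothing and earns exactly $G(h)$ forever. All our lower bounds use traps, so they bound the actual losses of myopic strategies.

### 2.1 Discussion

#### 2.1.1 One product

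For $n=1$, Assumption 1 gives the continuous demand curves with slope in $[-1/a,-a]$ wherever sales are positive. Starting from known points on the curve is the variant in Malladi (2025, Sections 2.1.2 and 4.3.1). His saddle-point argument gives $\Lambda_1(\kappa)=1$.

#### 2.1.2 Randomization

Our upper bounds on $W_\delta$ exhibit a consistent state in which no price earns more than the bound. They therefore hold for random strategies too. Our lower bounds use deterministic strategies.

## 3 The price of myopia

Section 3.1 shows that myopic pricing can fail on its own path. Sections 3.2 and 3.3 determine how large the failure can be. Section 3.4 explains the constructions.

### 3.1 Two products and one observation

**Proposition 1.** *Let $n=2$ and $\kappa>1$. There is a record with one observation such that, for all $\delta$ close enough to 1:*

1. *No myopic strategy is sequentially optimal.*
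2. *Under any sequentially optimal strategy, profit strictly falls at some date in some state.*

Thus both the optimality of myopic pricing and the rise of profits (Malladi's Lemma 2 and Proposition 3) fail with a second product, however narrow the slope bounds are.

### 3.2 The worst case

**Theorem 1.** *Under Assumption 1:*

1. *For every $n$, every $\delta$ and every record $h$ with $T$ observations,*
$$W_\delta(h)\le\min\{4\kappa^{1/4}+1,\ 4T\}\,G(h).$$
2. *For every $\kappa\ge90^4$, there is a trap $h$ with at most $\frac32\log_2\kappa$ products and at most $\kappa^{1/4}$ observations such that, for every $\delta$,*
$$W_\delta(h)\ge\delta^{14}\,\frac{\kappa^{1/4}}{8000}\,G(h).$$

*In particular, $\sup_n\Lambda_n(\kappa)=\Theta(\kappa^{1/4})$.*

The strategy in part 2 takes two recorded price vectors, halves each seven times, and keeps the best of the fourteen results. Since the number of trials is fixed, the order $\kappa^{1/4}$ holds at every fixed discount factor. A uniform lottery over these prices earns the same order in expectation in a single period. So randomization, which never helps with one product, can help by an unbounded factor.

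### 3.3 The number of products

**Theorem 2.** *Under Assumption 1, let $\lambda=(\ln\kappa)/n$. Then $\Lambda_n(\kappa)\le9(9+3\lambda)^n$. Moreover, there are absolute constants $\gamma,\lambda_0>0$ such that, for $n\ge2$ and $\lambda\ge\lambda_0$,*
$$\Lambda_n(\kappa)\ge\frac1{\ln\lambda}\left(\frac{\gamma\lambda}{\ln\lambda}\right)^{n}.$$

Hence $\Lambda_n(\kappa)=\lambda^{n(1+o(1))}$ as $\lambda\to\infty$, uniformly in $n\ge2$. A second product moves the price of myopia from $1$ to $(\ln\kappa)^{2+o(1)}$. The upper bound also shows that losing any fixed power of $\kappa$ requires at least a constant times $\ln\kappa$ products. The number of products in Theorem 1 is therefore of the smallest possible order.

### 3.4 Explanations and remarks

A consumer can always buy her old bundle at new prices, so
$$V(p')\ge V(p)+D(p)\cdot(p-p').\tag{1}$$

#### 3.4.1 Intuition for Proposition 1

Set the slope bounds aside. Suppose the firm sold $(1,2.4)$ at prices $(1,0)$, and sold $(0,1)$ at prices $(0,1)$. It earned 1 both times. Two uses of (1) give
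$$V(0,t)-V(0,1)\ge2-2.4t.$$
The left side equals $\int_t^1R(s)\,ds/s$, where $R(s)$ is profit at $(0,s)$. Taking $t=1/2$, some markdown must earn at least $0.8/\ln2>1.15$.

Yet at any given $t<1$, these inequalities certify a profit of only $t(2-2.4t)/(1-t)$, which is below 1. The firm knows that a better price exists and has to search for it. With one product, the sales that reveal the surplus would also reveal that price.

#### 3.4.2 Intuition for Theorems 1 and 2

A *ladder* is a sequence of observations, each with profit 1, along which (1) proves that surplus falls by a constant at every step. After $N$ steps, the firm knows of a surplus of order $N$.

If the first bundle costs $X$ at the last prices, marking those prices down guarantees a profit of order $N^2/X$. A trap therefore needs $X$ to be of order at least $N^2$. On the other hand, a very large price or quantity guarantees a large profit by the slope bounds alone. This caps $X$ at order $\sqrt\kappa$, and so caps $N$ at order $\kappa^{1/4}$.

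To collect the surplus in few trials, we use two ladders. The first bundle of each is fairly cheap at the last prices of the other. The record proves that marking down one of the two final price vectors is very profitable, but does not say which.

With few products, the binding constraint is space. Distant rungs must have prices of different orders of magnitude, and there are roughly $(\ln\kappa)^n$ combinations of these.

## 4 Weakening what the firm knows

The ladders add up inequality (1), which requires a surplus function. Suppose now that the firm knows only a law of demand with slope bounds.

**Assumption 2.** *The state space consists of all inverse demand maps $\pi:\mathbb R^n\to\mathbb R^n$ such that, for any two bundles with differences $\Delta q$ and $\Delta\pi$,*
$$(\Delta q+a\,\Delta\pi)\cdot(\Delta q+\Delta\pi/a)\le0.$$
*Demand $D(p)$ is the bundle $q$ satisfying*
$$q\ge0,\qquad\pi(q)\le p,\qquad q\cdot(p-\pi(q))=0.\tag{2}$$

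The solution exists and is unique, since $-\pi$ is Lipschitz and strongly monotone. Assumption 1 is the special case $\pi=\nabla U$, and the two assumptions agree when $n=1$. Define $G$ and $W_\delta$ as before, over this larger state space.

**Theorem 3.** *Under Assumption 2, for every $n$, $\kappa$, $\delta$ and record $h$, there is an observation $i$ such that*
$$W_\delta(h)\le\frac4{(1+a)^2}\,g_h\!\left(\frac{p_i+aq_i}2\right)<4\,G(h).$$

For each product, $(p_i+aq_i)/2$ is the monopoly price on the line of slope $-1/a$ through observation $i$. This is Malladi's linear rule. Without utility maximization, his prescription is within a constant factor of optimal for any number of products.

## 5 Related literature

The closest work is Malladi (2025), whose objective and notion of sequential optimality we use. His Theorem 1 concerns which one-product state spaces make myopic pricing optimal, and his Section 4.1 gives a two-state example where it is not. He does not quantify the loss or consider several products. We show that the failure arises when the state space contains every utility function compatible with the slope bounds and the data, and we find its order.

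Rothschild (1974) and Aghion et al. (1991) study incomplete learning by Bayesian firms. Handel and Misra (2015) study minimax regret over two periods. Roth, Ullman and Wu (2016) and Ji, Mehta and Telgarsky (2018) ask how many experiments find near-optimal prices for several goods, under homogeneous and separable utility respectively. Our benchmark is the best guarantee, and our question is whether attaining it requires exploration.

Another literature sets robust prices once. Bahamou, Besbes and Mouchtaki (2024) compute the value of finitely many observations for one product. Chen et al. (2023) use revealed preference to price an assortment for unit-demand customers. Guan and Mišić (2023) show that randomization can raise worst-case multiproduct revenue. We know of no earlier bounds on the worst-case ratio studied here.

Several tools are borrowed. Chaining revealed-preference inequalities goes back to Rockafellar (1966) and Afriat (1967). Their exact form under curvature bounds, and the change of variables behind it, are due to Taylor, Hendrickx and Glineur (2017). Turning surplus into revenue by halving prices follows Balcan, Blum and Mansour (2008). We also use the parametrization and surjectivity theorem of Minty (1962). The quantity capped in the proof of Theorem 3 is the value at the origin of the function of Fitzpatrick (1988); see Voisei (2017) for related estimates along segments.

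## A Proofs

### A.1 A change of variables

The *graph* of $U$ is the set of pairs $z=(\pi,q)$ with $q\in\mathbb R^n$ and $\pi=\nabla U(q)$. Demand at $p$ is given by the graph point satisfying (2), and profit there is $\pi\cdot q$. Since recorded quantities are positive, $U$ is consistent with a record exactly when its graph contains the record.

Put $\omega=1-a^2$ and
$$P=\pi+aq,\qquad Q=q+a\pi.$$
Direct expansion gives
$$P\cdot Q=(1+a^2)\,\pi\cdot q+a(|\pi|^2+|q|^2)\ge(1+a)^2\,\pi\cdot q,\tag{3}$$
$$\omega^2\,\pi\cdot q=(1+a^2)\,P\cdot Q-a(|P|^2+|Q|^2).\tag{4}$$

**Lemma 1** (Taylor, Hendrickx and Glineur).

1. *For $U\in\Omega$, let $F(z)=\omega(U(q)-\pi\cdot q)-a^2\pi\cdot q-\frac a2(|\pi|^2+|q|^2)$. Any two graph points satisfy*
$$F(z')-F(z)+Q\cdot(P'-P)\ge0.\tag{5}$$
*In particular, $(P'-P)\cdot(Q'-Q)\le0$.*
2. *If $f:\mathbb R^n\to\mathbb R$ is convex, then $\{z:-Q\in\partial f(P)\}$ is the graph of some $U\in\Omega$.*

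*Proof.* The function $\tilde V(\pi)=\max_{q\in\mathbb R^n}\{U(q)-\pi\cdot q\}$ is $a$-strongly convex, and its gradient $-q$ is $(1/a)$-Lipschitz. For such a function, Theorem 4 of Taylor et al. (2017) gives
$$\omega\,[\tilde V(\pi')-\tilde V(\pi)+q\cdot\Delta\pi]\ge\tfrac a2(|\Delta\pi|^2+|\Delta q|^2)+a^2\Delta\pi\cdot\Delta q,$$
where $\Delta\pi=\pi'-\pi$ and $\Delta q=q'-q$. This rearranges to (5).

For part 2, let
$$\tilde V(\pi)=\frac a2|\pi|^2+\frac1\omega\min_P\left\{f(P)+\frac{|P-\omega\pi|^2}{2a}\right\}.$$
The second term is a rescaled Moreau envelope. So $\tilde V$ has curvature between $a$ and $a+\omega/a=1/a$, and $q=-\nabla\tilde V(\pi)$ holds exactly when $-Q\in\partial f(\omega\pi+aQ)=\partial f(P)$. Take $U(q)=\min_\pi\{\tilde V(\pi)+\pi\cdot q\}$. □

Taking $f$ to be a maximum of affine functions, we see that finitely many points lie on a common graph exactly when they can be assigned numbers satisfying (5). For a record and $F\in\mathbb R^T$, write
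$$S_{ij}=F_j-F_i+Q_i\cdot(P_j-P_i).$$
Let $\mathcal F$ be the set of $F$ with all $S_{ij}\ge0$, and let $L_{ij}=\min_{F\in\mathcal F}(F_i-F_j)$. All $P_i$ and $Q_i$ are nonnegative vectors. We write $G$ for $G(h)$.

### A.2 Upper bounds

**Lemma 2.** *For all $i$,*
$$P_i\cdot Q_i\le4g_h(P_i/2)\le4G\quad\text{and}\quad|P_i|^2,\,|Q_i|^2\le4G/a.\tag{6}$$
*For all $i,j$ and $t\in(0,1/2]$,*
$$P_i\cdot Q_i+L_{ij}\le(1+1/t)\,G+t\,Q_i\cdot P_j.\tag{7}$$

*Proof.* Set the price $tP_j$. Take any $U\in\Omega_h$, and let $z$ be the resulting graph point and $R$ the profit. Adding (5) for $(z_i,z)$ and for $(z,z_j)$ gives
$$P_i\cdot Q_i+L_{ij}\le Q_i\cdot P+Q\cdot P_j-P\cdot Q.$$
By (2), $Q_i\cdot P\le tQ_i\cdot P_j+aQ_i\cdot q$ and $Q\cdot P_j=R/t+a\pi\cdot P_j$. Substitute (3) and complete the squares in $q$ and $\pi$:
$$P_i\cdot Q_i+L_{ij}\le(1/t-1-a^2)R+tQ_i\cdot P_j+\tfrac a4(|Q_i|^2+|P_j|^2).\tag{8}$$

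For $i=j$ and $t=1/2$, this simplifies to
$$4R\ge2p_i\cdot q_i+a(|p_i|^2+|q_i|^2).$$
The right side is at least each of $P_i\cdot Q_i$, $a|P_i|^2$ and $a|Q_i|^2$. This proves (6).

The coefficient of $R$ in (8) is positive. Taking the infimum over $U$ and using (6) proves (7). □

**Lemma 3.** *$W_\delta(h)\le\max_{i,j}(P_i\cdot Q_i+L_{ij})$.*

*Proof.* Let $F^*_i=\max_jL_{ij}\ge L_{ii}=0$. Since $L_{ji}+L_{il}\le L_{jl}$,
$$F^*_j-F^*_i\ge L_{ji}\ge-Q_i\cdot(P_j-P_i),$$
so $F^*\in\mathcal F$. Put
$$f(P)=\max\Big\{0,\ \max_i\,[F_i^*-Q_i\cdot(P-P_i)]\Big\}.$$
Then $-Q_i\in\partial f(P_i)$ for all $i$, so Lemma 1 gives a consistent state. On its graph, convexity gives $P\cdot Q\le f(0)-f(P)\le f(0)$. By (3), no price earns more than $f(0)$, which is the stated maximum. □

*Proof of the upper bounds in Theorems 1 and 2.* By (6), $Q_i\cdot P_j\le4G/a$. Taking $t=\sqrt a/2$ in (7) and applying Lemma 3 gives $W_\delta\le(4\kappa^{1/4}+1)G$.

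The set $\mathcal F$ is defined by the difference constraints $F_u-F_v\ge Q_v\cdot(P_v-P_u)$. So $L_{ij}$ is the largest weight of a simple path from $i$ to $j$, where arc $(u,v)$ has weight $Q_v\cdot(P_v-P_u)\le4G$. Let $L^*=\max_{i,j}L_{ij}$. Then $W_\delta\le L^*+4G\le4TG$.

For Theorem 2, let $\beta=3^n$ and take a path of weight $L^*$. For each integer $s$ with $0\le8s\beta G\le L^*$, mark the first vertex at which the cumulative weight reaches $8s\beta G$. There are more than $L^*/(8\beta G)$ marks. If mark $i$ precedes mark $j$, then $L_{ij}\ge8\beta G-4G\ge4\beta G$. So (7), with $t=1/(2\beta)$, gives
$$Q_i\cdot P_j\ge2\beta(2\beta-1)G>(4\beta+4)G.$$

Let $B=\sqrt{4G/a}$. Cover $[0,B]$ by $[0,aB/\sqrt n]$ and by intervals whose endpoints have ratio $\beta$. This takes at most $2+\ln(n\kappa)/(2\ln\beta)\le3+\lambda$ intervals. If $P_i$ and $P_j$ lie in the same product of intervals, then
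$$Q_i\cdot P_j\le\beta\,Q_i\cdot P_i+aB|Q_i|\le(4\beta+4)G.$$
So there are at most $(3+\lambda)^n$ marks, and
$$W_\delta\le8(9+3\lambda)^nG+4G\le9(9+3\lambda)^nG.\qquad\square$$

### A.3 A test for traps

Let $r>0$ be the largest recorded profit. For $F\in\mathcal F$ and probability vectors $\nu,\mu$ on the observations, put
$$\bar Q=\sum_i\nu_iQ_i,\quad\bar P=\sum_j\mu_jP_j,\quad X=\bar P\cdot\bar Q,\quad Y=|\bar P|^2+|\bar Q|^2,\quad S=\sum_{i,j}\nu_i\mu_jS_{ij}.$$
For $\tau\ge0$, let $\theta=\tau+1+a^2$ and $E=\theta^2-4a^2\ge\omega^2$. Define
$$\Phi(\tau)=(S+r\tau)E-\tau(\theta X-aY)=r\tau^3+c_2\tau^2+c_1\tau+\omega^2S,$$
where
$$c_2=2(1+a^2)r+S-X,\qquad c_1=(1+a^2)(2S-X)+\omega^2r+aY.$$

**Lemma 4.** *Suppose that for every $(\nu,\mu)$ there is an $F$ with $S_{ij}>0$ for all $i\ne j$ and $\Phi(\tau)>0$ for all $\tau>0$. Then $g_h(p)<r$ at every unrecorded price. Hence $h$ is a trap and $G=r$.*

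*Proof. Step 1: choosing a response to $p$.* Use the coordinates $x=q+\pi$ and $y=q-\pi$. Then
$$4\pi\cdot q=|x|^2-|y|^2,\qquad Q+P=(1+a)x,\qquad Q-P=(1-a)y.$$
The map $q\mapsto q-\nabla U(q)$ is onto, being the gradient of a strongly convex function. So, by Lemma 1, each graph is the graph of a $\rho$-Lipschitz map $y\mapsto x$ on $\mathbb R^n$, with $\rho=(1-a)/(1+a)<1$.

Let $\mathcal X(y)$ be the set of values of these maps at $y$, over $U\in\Omega_h$. Apply Lemma 1 to the record together with one new point, and eliminate the number assigned to the new point. This shows that $x\in\mathcal X(y)$ exactly when some $F\in\mathcal F$ satisfies
$$\psi_{ij}(x,F):=(Q-Q_i)\cdot(P-P_j)-S_{ij}\le0\quad\text{for all }i,j.$$

For fixed $y$, each $\psi_{ij}$ is convex in $(x,F)$. Also, $\mathcal F$ is compact up to additive constants. So $\mathcal X(y)$ is nonempty, compact and convex. By its definition, it is $\rho$-Lipschitz in $y$ in the Hausdorff metric. Its point of least norm, $x(y)$, is therefore continuous and satisfies $|x(y)|\le|x(0)|+\rho|y|$.

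Fix an unrecorded $p\ge0$, and let $\operatorname{abs}$ denote coordinatewise absolute value. The map $y\mapsto\operatorname{abs}(x(y)-p)-p$ has norm at most $|x(y)|$, so it sends a large ball into itself. Take a Brouwer fixed point $y$, and let $x=x(y)$. Then $q=\max(x-p,0)$ and $\pi=\min(x,p)$, so (2) holds. Thus $q=D(p)$ in some consistent state.

Moreover, $y\ne y_i$ for every $i$. Otherwise $q=q_i$ would be strictly positive, and (2) would give $p=p_i$.

*Step 2: this response has profit below $r$.* Suppose not, and write $R(x')=(|x'|^2-|y|^2)/4$. By the choice of $x(y)$, the convex functions $R-r$ and $\psi_{ij}$ are never all negative on $\mathbb R^n\times\mathcal F$. By the theorem of Fan, Glicksberg and Hoffman (1957), there are then multipliers $\tau,w_{ij}\ge0$, not all zero, with
$$\tau(R-r)+\sum_{i,j}w_{ij}\psi_{ij}\ge0\quad\text{on }\mathbb R^n\times\mathcal F.$$
Since $R(0)<r$, we have $w\ne0$. Normalize $w$ to have total mass 1, and let $\nu,\mu$ be its marginals.

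On expansion, $\psi_{ij}$ is a term depending on $i$ plus a term depending on $j$. So we may replace $w_{ij}$ by $\nu_i\mu_j$. Put $\bar x=(\bar Q+\bar P)/(1+a)$ and $\bar y=(\bar Q-\bar P)/(1-a)$, and take the $F$ given by the hypothesis. For all $x'$,
$$\tfrac\tau4(|x'|^2-|y|^2)+\tfrac{(1+a)^2}4|x'-\bar x|^2-\tfrac{(1-a)^2}4|y-\bar y|^2\ge S+r\tau.$$

If $\tau=0$, taking $x'=\bar x$ gives $S=0$ and $y=\bar y$. But $S=0$ forces $\nu$ and $\mu$ to be the same point mass, so $y=y_i$ for some $i$. This was excluded.

If $\tau>0$, minimize the left side over $x'$ and bound it by its maximum over $y$:
$$S+r\tau\le\frac\tau4\left(\frac{Y+2X}{\theta+2a}-\frac{Y-2X}{\theta-2a}\right)=\frac{\tau(\theta X-aY)}E.$$
This contradicts $\Phi(\tau)>0$. □

### A.4 Lower bounds

**Lemma 5.** *Let $A$ and $B$ be two sequences $(p_i,q_i)_{i=0}^N$ of nonnegative vectors with $p_i\cdot q_i=1$, where $N\ge1$. Let $J$ be a positive integer. Suppose that:*

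- *(L1) within each sequence, $q_i\cdot p_j>25(j-i)^2$ for $i<j$;*
- *(L2) within each sequence, $q_i\cdot p_{i-1}<2/3$ for $i\ge1$;*
- *(L3) $q\cdot p>10N$ whenever $q$ and $p$ come from different sequences;*
- *(L4) $q_0^A\cdot p_N^B$ and $q_0^B\cdot p_N^A$ are less than $2^JN/6$;*
- *(L5) $a|p_i+q_i|^2<1/20$ for every observation.*

*Then there is a trap with $2N+2$ observations and $G=1$, together with $2J$ prices whose average profit is at least $N/(6J)$ in every consistent state. Hence $W_\delta\ge\delta^{2J}N/(6J)$.*

*Proof.* Add a small constant to every quantity, and rescale each $q_i$ to restore profit 1. The strict inequalities persist, so we may assume that all quantities are positive. Write $\eta=1/20$. By (3) and (L5), every observation $u$ has $P_u\cdot Q_u\le1+\eta$. Also $a^2\le\eta$.

*Step 1: consistency.* Fix $\nu,\mu$, and let $\alpha=\nu(A)$ and $\beta=\mu(A)$. At rung $i$, set $F=-3i$ on $B$ and $F=-3i-3N\operatorname{sign}(\alpha-\beta)$ on $A$. For distinct observations $u,v$,
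$$S_{uv}\ge F_v-F_u+q_u\cdot p_v-1-\eta.$$
Let $i,j$ be their rungs. There are three cases.

- On one ladder with $i>j$, we get $S_{uv}\ge1$.
- On one ladder with $i<j$, (L1) gives $S_{uv}\ge18(j-i)^2$.
- On different ladders, $F_v-F_u\ge-6N$, so (L3) gives $S_{uv}\ge1$.

Thus $F\in\mathcal F$, and the observations form a record. For independent $u\sim\nu$ and $v\sim\mu$, we also get $\Pr(u\ne v)\le S$.

*Step 2: the record is a trap.* Let $\xi=\sum_u\nu_uF_u-\sum_v\mu_vF_v$. Let $i_A,i_B$ be the mean rungs under $\nu$ conditional on each ladder, and let $j_A,j_B$ be those under $\mu$. A conditional mean on a null event is taken to be zero.

Match mass $\min(\alpha,\beta)$ within $A$ and mass $\min(1-\alpha,1-\beta)$ within $B$. The unmatched mass contributes at most $3N|\alpha-\beta|$ to $\xi$, and the shift on $A$ cancels this. Therefore
$$\xi\le3\sqrt{\alpha\beta}\,(j_A-i_A)_++3\sqrt{(1-\alpha)(1-\beta)}\,(j_B-i_B)_+\le\sqrt S.$$
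The last step uses Cauchy–Schwarz, Jensen's inequality and the bound $S_{uv}\ge18(j-i)_+^2$ within a ladder.

Now $X=S+\xi+\sum_u\nu_uP_u\cdot Q_u$. Writing $Y_u=|P_u|^2+|Q_u|^2$ and using (4), we obtain
$$c_2\ge1-\eta-\xi,\qquad c_1=(1+a^2)(S-\xi)+a\Big(Y-\sum_u\nu_uY_u\Big).$$

Draw $u,u'\sim\nu$ and $v,v'\sim\mu$ independently. Then $Y$ is the expectation of $Q_u\cdot Q_{u'}+P_v\cdot P_{v'}$. This variable is nonnegative, and it equals $Y_u$ when all four draws coincide. They fail to coincide with probability at most $3S$, and $aY_u\le2\eta$. So the last term of $c_1$ is at least $-6\eta S$.

Comparing coefficients, for $\tau>0$,
$$\Phi(\tau)\ge(\tau+1)\big[0.7(\tau^2+S)-1.05\,\tau\sqrt S\big]>0.$$
Lemma 4 applies.

*Step 3: the markdowns.* Take any consistent state. By (1) and (L2), $V(p_0)-V(p_N)\ge N/3$ on each ladder. By (1) and (L4),
$$V(2^{-J}p_N^B)\ge V(p_0^A)-N/6,$$
and likewise with $A$ and $B$ exchanged. Also by (1), profit at any $p$ is at least $V(p)-V(2p)$.

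Summing over the prices $2^{-s}p_N^A$ and $2^{-s}p_N^B$ for $s=1,\dots,J$, total profit is at least
$$V(p_0^A)-V(p_N^B)+V(p_0^B)-V(p_N^A)-N/3\ge N/3.$$
The firm tries these prices and keeps the best. □

*Proof of Theorem 1, part 2.* Let $k\ge1$ be the largest integer with $2^k\le\kappa^{1/4}/45$, and let $N=2^k-1$.

Give each ladder its own $3k$ products, labeled $(\ell,d)$ with $0\le\ell<k$ and $d$ an integer modulo 3. At rung $i$, for each $\ell$, let $d=\lfloor i/2^\ell\rfloor$.

- Product $(\ell,d)$ has price $10\cdot2^\ell$.
- Product $(\ell,d+1)$ has sales $10\cdot2^\ell$.
- The priced product at level $0$ has sales $1/10$.

Add two more products. On $A$, the first has sales $4\sqrt N$ and the second has price $4\sqrt N$. On $B$, their roles are reversed. All other prices and sales are zero, so every observation has profit 1.

For $i<j$, let $\ell$ be the highest binary digit at which they differ. Then $\lfloor j/2^\ell\rfloor=\lfloor i/2^\ell\rfloor+1$ and $j-i<2^{\ell+1}$. So $q_i\cdot p_j\ge100\cdot4^\ell>25(j-i)^2$, which is (L1).

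No product priced at rung $i-1$ is sold at rung $i$, which gives (L2). Across ladders, $q\cdot p=16N$, which gives (L3) and, with $J=7$, (L4). Finally, $|p_i+q_i|^2\le100\cdot4^k<\sqrt\kappa/20$, which is (L5).

There are $6k+2\le\frac32\log_2\kappa$ products and $2^{k+1}\le\kappa^{1/4}$ observations. Since $N\ge2^{k-1}>\kappa^{1/4}/180$, we have $N/42\ge\kappa^{1/4}/8000$. Lemma 5 completes the proof. □

*Proof of the lower bound in Theorem 2.* Take an integer $m\ge2$. List the nonempty words of length at most $n$ over $\{1,\dots,m\}$ in dictionary order, stopping at the one-letter word $(m)$. The list has $N=m^n$ words, which index rungs $1,\dots,N$. Put $K=60nN^2$ and $H=K^{2m+2}$.

On ladder $A$, at the word $(d_1,\dots,d_k)$, give product $\ell$ the price
$$K^{2d_\ell}\ \text{ if }\ell<k,\qquad K^{2d_k-1}\ \text{ if }\ell=k,\qquad1\ \text{ if }\ell>k,$$
and then multiply the price of product 2 by $H$. Choose sales so that each product $\ell<k$ earns $1/(2n)$, product $k$ earns the rest of a total profit of 1, and later products are unsold.

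At rung 0, product 2 has price $H/K$ and sales $K/H$, and product 1 has sales $K^2/H$. All other entries are zero. Ladder $B$ is ladder $A$ with products 1 and 2 exchanged.

*(L1).* If word $j$ follows word $i$, it either extends $i$ or is larger at their first difference. In both cases, a product earning at least $1/(2n)$ at $i$ has a price at least $K$ times higher at $j$. The same is true for $i=0$, using product 2. So $q_i\cdot p_j\ge K/(2n)=30N^2$.

*(L2).* In moving to a word of length $k$ from the preceding word, the prices of products $\ell<k$ do not fall, and the price of product $k$ rises by a factor of at least $K$. So $q_i\cdot p_{i-1}\le1/2+1/K$ for $i\ge2$. Also $q_1\cdot p_0=0$.

*(L3).* Every rung of $A$ sells at least $K^{-2m}/(2n)$ of product 1. Every rung of $B$ prices it at $K^{2m+1}$ or more. The other direction is symmetric.

*(L4).* Both inner products are at most $K^2+1$, so $J=\lceil\log_2(12K^2)\rceil$ works.

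*(L5).* We have $20|p_i+q_i|^2\le80nK^{8m+4}<K^{8m+5}$ and $\ln K\le6n\ln m$. So (L5) holds if $\lambda\ge130\,m\ln m$.

For large $\lambda$, take $m=\lfloor\lambda/(130\ln\lambda)\rfloor$. Then $J=O(n\ln\lambda)$. Letting $\delta\to1$ in Lemma 5 gives $\Lambda_n(\kappa)\ge m^n/(6J)$. Since $n\le2^n$, this is the claimed bound for a suitable $\gamma$. □

### A.5 Two products and one observation

*Proof of Proposition 1.* Let $b=1/a$. For small $\varepsilon>0$, put
$$c=b(1-\varepsilon),\qquad s=c\,\omega\sqrt\varepsilon/2.$$
Choose a positive unit vector $e=(e_1,e_2)$ with $2(be_1^2+ae_2^2)=c+a-s$. This is possible for small $\varepsilon$, and $e\to(1,1)/\sqrt2$ as $\varepsilon\to0$.

For $\phi\in(0,1]$, define $z_0=(p_0,q_0)$ and $z_1$ by
$$p_0=\big((1-\phi)e_1,\ (1+\phi)e_2\big),\qquad q_0=\big(b(1+\phi)e_1,\ a(1-\phi)e_2\big),\qquad z_1=(e,ce).$$
We fix $\varepsilon$ small and then take $\phi<1$ close to 1. The initial record is $\{z_0\}$, and $h=\{z_0,z_1\}$.

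*Step 1: the first price is $e$.* Let $q^*=(be_1,ae_2)$. Consider independent linear demands through $z_0$, with slopes $-b$ and $-a$. In this state, profit is uniquely maximized at $e$, where it equals $e\cdot q^*$.

In any state consistent with $z_0$, let $(\pi,q)$ be the response to $e$. Measure differences $\Delta$ from $(e,q^*)$. The inequality $(P-P_0)\cdot(Q-Q_0)\le0$ expands to
$$\phi\,\omega\,(q^*\cdot\Delta\pi+e\cdot\Delta q)\ge\Delta P\cdot\Delta Q.$$
By (2), $\Delta\pi\le0$ and $\Delta\pi\cdot\Delta q\ge0$. So $\Delta P\cdot\Delta Q\ge0$ by (3), and hence $e\cdot\Delta q\ge0$.

Thus $e$ guarantees $e\cdot q^*$. Every myopic strategy and every sequentially optimal strategy must begin with $e$.

*Step 2: the test of Lemma 4 holds at $\phi=1$.* Here $r=c$ and
$$P_0=2e,\quad P_1=(2-\varepsilon)e,\quad Q_1=(c+a)e,\quad Q_0=(c+a-s)e+\zeta,$$
where $\zeta\perp e$ and $|\zeta|=2(b-a)e_1e_2\to b-a$. So $S_{01}+S_{10}=\varepsilon s$. Choose $F$ with $S_{01}=\varepsilon^2s$ and $S_{10}=(1-\varepsilon)\varepsilon s$.

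Let $\nu,\mu\in[0,1]$ now denote the weights on $z_0$. Put $\alpha=2-\varepsilon$ and $\beta=c+a$. Direct calculation gives
$$\theta\alpha\beta-a(\alpha^2+\beta^2)-cE=-c\tau^2-\varepsilon(c-a)\tau,$$
$$\theta\beta-2a\alpha=\tau\beta+\omega(c-a)\le\tau\beta+\omega^2c,\qquad\theta\alpha-2a\beta\ge\omega\varepsilon>0.$$
Substitute $\bar P=(\alpha+\mu\varepsilon)e$ and $\bar Q=(\beta-\nu s)e+\nu\zeta$, and drop nonpositive terms:
$$-\frac{\Phi(\tau)}\tau\le-c\tau^2-a\nu^2|\zeta|^2+\mu\varepsilon\left[\tau\beta+\omega^2c-\frac{\omega^2(1-\nu)(1-\varepsilon)s}\tau\right].$$

Suppose the right side is nonnegative for some $\tau>0$. Then the bracket is positive, so we may set $\mu=1$. It follows that $\tau$ and $\nu$ are $O(\sqrt\varepsilon)$, with constants depending only on $a$. Write $\tau=\omega\sqrt\varepsilon\,t$ and multiply by $t/(c\omega^2\varepsilon)$ to get
$$t-t^3\ge\tfrac12-O(\sqrt\varepsilon).$$
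But $t-t^3\le2/(3\sqrt3)<0.4$ for $t\ge0$. So for small $\varepsilon$, we have $\Phi(\tau)>0$ for all $\nu,\mu$ and all $\tau>0$.

*Step 3: the test holds for $\phi$ near 1.* Keep the same $F$. Then $S_{01}$ and $S_{10}$ stay bounded away from zero, and $r=c$. For large $\tau$, positivity of $\Phi$ is uniform in the other variables. By compactness, we need only check neighborhoods of the two points $(\nu,\mu,\tau)$ where $\Phi$ vanishes at $\phi=1$.

Near $(1,1,0)$, the coefficient $c_1$ is close to $\omega^2c>0$. So $\Phi(\tau)>0$ for small $\tau>0$.

Near $(0,0,0)$, the coefficient $c_2$ is close to $\varepsilon(c-a)>0$. Uniformly in $\phi$ near 1, we have $c_1=O(\nu+\mu)$, while $S$ is at least a positive constant times $\nu+\mu$. So either $c_1=S=0$ or $c_1^2<4c_2\omega^2S$. In both cases $\Phi(\tau)>0$ for $\tau>0$.

Hence $h$ is a record, and Lemma 4 gives $g_h(p)<c$ for every $p\ne e$.

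*Step 4: experimentation guarantees more than $c$.* Let $t=1+\sqrt\varepsilon$ and take any $U\in\Omega_h$. The function $\tilde V$ from Lemma 1 lies above $V$ and agrees with it at recorded prices. Its curvature bound gives
$$V(te)\le V(p_0)-q_0\cdot(te-p_0)+\tfrac b2|te-p_0|^2.$$
Inequality (5) for $(z_0,z_1)$ bounds $V(e)-V(p_0)$ from below. Together these give a lower bound on $V(e)-V(te)$ that is independent of $U$ and continuous in $\phi$.

We evaluate this bound at $\phi=1$. With $F$ as in Lemma 1, the two inequalities read
$$\omega V(te)\le F(z_0)+2a+\tfrac{\omega b}2(2-t)^2,\qquad F(z_1)-F(z_0)\ge\varepsilon(c+a-s),$$
and $\omega V(e)=F(z_1)+a^2c+\frac a2(1+c^2)$. So the bound equals
$$\frac b2\big(1-(2-t)^2\big)-\frac{\varepsilon s+b\varepsilon^2/2}\omega=b\Big(\sqrt\varepsilon-\frac\varepsilon2-\frac{\varepsilon^{3/2}}2\Big)+O(\varepsilon^2).$$
For small $\varepsilon$, this exceeds
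$$c\ln t=b\Big(\sqrt\varepsilon-\frac\varepsilon2-\frac{2\varepsilon^{3/2}}3\Big)+O(\varepsilon^2).$$
The strict inequality persists for $\phi$ near 1.

Since $\nabla V=-D$, we have $V(e)-V(te)=\int_1^tR(u)\,du/u$, where $R(u)$ is profit at $ue$. So in every consistent state, some price on this segment earns more than $c$, by a margin independent of the state. Profit is uniformly Lipschitz on the segment, so a finite grid finds a price with at least half that margin. Hence $W_\delta(h)>c$ for $\delta$ near 1.

Every myopic strategy can reach $h$ and then earns $c$ forever, which proves part 1. Any sequentially optimal strategy can also reach $h$, and must then eventually leave $e$. The first time it does so, Step 3 gives a consistent state in which profit falls below $c$. This proves part 2. □

### A.6 The law of demand

*Proof of Theorem 3.* Call two points *compatible* if $\Delta P\cdot\Delta Q\le0$. Assumption 2 says that any two points on the graph of $\pi$ are compatible.

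Choose $i$ maximizing $P_i\cdot Q_i$, and call this maximum $M>0$. The case $i=j$ of (8) uses only (2) and compatibility. So $M\le4g_h(P_i/2)$ holds here too. By (3), it remains to find a consistent state whose graph satisfies $P\cdot Q\le M$.

By Zorn's lemma, there is a set $\mathcal M$ that is maximal among the pairwise compatible sets containing the record and satisfying $P\cdot Q\le M$. We claim that no outside point is compatible with all of $\mathcal M$.

Suppose $(P,Q)$ is such a point. By maximality, $w=P\cdot Q>M$. For any $t\in[M/w,\sqrt{M/w}]$ and $(P',Q')\in\mathcal M$,
$$(tP-P')\cdot(tQ-Q')=t\,(P-P')\cdot(Q-Q')+(1-t)(P'\cdot Q'-tw)\le0.$$
Also $tP\cdot tQ\le M$. So $(tP,tQ)\in\mathcal M$ for every $t$ in this interval, which has positive length. But two such points are incompatible, because $(t-t')^2w>0$. This proves the claim.

The relation $P\mapsto-Q$ defined by $\mathcal M$ is therefore maximal monotone. By Minty's theorem, $Q-aP$ takes every value in $\mathbb R^n$ exactly once on $\mathcal M$. Since $Q-aP=\omega q$, the set $\mathcal M$ is the graph of an inverse demand map satisfying Assumption 2. This map is consistent with the record, and under it no price earns more than $M/(1+a)^2$. □
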